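\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amsthm,amssymb,times,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\Ab}{\bar{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sz}{sz}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}

\title{Markov chain Monte Carlo for Bayesian lasso-type regression models
at nearly linear cost per effective sample after tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-block Gibbs sampler (2BG) is a leading tool for the Bayesian lasso,
group lasso, sparse group lasso and fused lasso. Each iteration solves a ridge
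regression, and \citet{jin} left open the design of a sandwich step that would
accelerate it. We construct such a step for Gaussian regression with $n$
observations, $p$ predictors, fixed penalty parameters, and an Inverse-Gamma
prior with bounded shape on the variance. Once tuned, the step leaves the
posterior exactly invariant, has geometric convergence rate at most $1/2$, and
costs $\tO(np)$ arithmetic operations on average under stationarity. An
effective sample of any square-integrable function thus costs as much as one
likelihood evaluation, up to logarithmic factors. This holds for every design
and response that give a proper posterior, and the hidden factors do not
depend on the data or the penalty parameters. Tuning succeeds with high
probability and costs $\tO(n^2p)$, given logarithmically many warm starts. It
can instead start from prior draws, at cost $\tO(n^{5/2}p)$, where the
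logarithms now also involve the scale of the design.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a linear regression with many predictors, shrinkage priors stabilize the
coefficient estimates, and the posterior describes their uncertainty. The
Bayesian lasso \citep{park} and its group, sparse group and fused versions
\citep{kyung,xu} are widely used examples. Their posteriors are explored by
Markov chain Monte Carlo (MCMC). The size of the problems they can handle is
therefore set by the computing cost of an effective sample, which is the cost
of an iteration multiplied by the autocorrelation time.

\citet{raj} introduced a two-block Gibbs sampler (2BG) that updates the
coefficients and the residual variance together. \citet{jin} developed it for
the three structured priors, proved geometric ergodicity and in many cases the
trace-class property, and found it much more efficient in experiments than
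three-block Gibbs sampling and Hamiltonian Monte Carlo. They pointed to two
further problems. One is to control the convergence rate as the dimensions
grow. The other is to design a \emph{sandwich} algorithm \citep{hobert,khare},
that is, a cheap extra step that makes 2BG converge faster. Behind both lies
the question of how cheap an effective sample from these posteriors can be.

Existing guarantees are far above the cost $np$ of one likelihood evaluation.
For the ordinary Bayesian lasso with polynomially bounded data and a proper
variance prior, \citet{lee} bound the warm-start mixing time of 2BG by
$p^2(n+p)^2$ iterations, up to logarithms. \citet{cui} obtain polynomial bounds
for other likelihoods. When $p\ge n$, a standard implementation of one
iteration costs order $n^2p$ \citep{bhatt}. Conjugate gradients can lower this
cost, by an amount that depends on the data \citep{nishi}. Among general
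methods for log-concave targets, the bound for the ball walk is about $p^2$
density evaluations per draw after rounding \citep{kls,klartag}, or $np^3$
operations here. Coordinate Gibbs samplers have cheap sweeps, but the bounds of
\citet{asco} and \citet{power} depend on the conditioning of the target.

We show that, after tuning, polylogarithmically many likelihood evaluations'
worth of work suffice. For all four priors, with fixed penalty parameters and a
bounded Inverse-Gamma shape, we construct a reversible kernel with operator
norm at most $1/2$ whose expected cost under stationarity is $\tO(np)$. No
assumption is made on collinearity, sparsity, signal strength or the
correctness of the model. Used as a sandwich step, the kernel at least halves
every nontrivial eigenvalue of 2BG. It can also be run alone. Tuning succeeds
with high probability. From logarithmically many warm starts it costs
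$\tO(n^2p)$, which for $p\ge n$ is the cost of a single 2BG iteration up to
logarithms. When $n$ and $p$ are comparable, the bounds above give about $p^7$
operations per draw for 2BG and $p^4$ for the ball walk. Ours gives $p^2$.

The construction rests on three facts. First, one-dimensional Gibbs updates
inherit the Poincar\'e inequality of the posterior if each direction is visited
at a rate that grows with its current conditional precision. The sampler then
works harder near the kinks of the penalty, and this raises its average cost by
only a logarithm. Second, most of the posterior variation can be explored along
directions that leave the fitted values unchanged and have $\tO(n)$ nonzero
entries on average. Third, the remaining variation needs only $\tO(n)$ dense
moves, whose directions the sampler can learn from its own output.

Several of the tools come from elsewhere. State-dependent selection of Gibbs
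updates appears in \citet{zanella}. Our spectral gap proof is a duality
argument based on Bochner's identity, as in \citet{cfm}; see \citet{kook} for a
related functional-analytic treatment of hit-and-run on convex bodies. The
sparse directions are inspired by the cycle updates of \citet{kelner} and by
volumetric spanners \citep{hazan}, and we find them by the uniform sampling
argument of \citet{cohen}. Alternating sampling with covariance estimation, and
annealing, are standard in log-concave sampling \citep{lv,jia}.

Section~\ref{sec:models} puts the models in a common form.
Section~\ref{sec:fast} presents the sampler and the theorems, and
section~\ref{sec:disc} discusses their limits. All proofs are in
section~\ref{sec:supp}.

\section{Bayesian Shrinkage Models and the Two-block Gibbs Sampler}
\label{sec:models}

Let $Y\in\R^n$ and $X\in\R^{n\times p}$. We study the model
\begin{equation}\label{model}
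\begin{split}
Y\mid\beta,\sigma^2&\sim\mathcal N_n(X\beta,\sigma^2I_n),\\
\pi(\beta\mid\sigma^2)&\propto\sigma^{-p}e^{-h(\beta)/\sigma},
\qquad h(\beta)=\sum_{k=1}^K\|D_k\beta\|,\\
\sigma^2&\sim\text{Inverse-Gamma}(\alpha,\xi),\qquad \alpha,\xi\ge0.
\end{split}
\end{equation}
Norms are Euclidean for vectors and spectral for matrices. The matrix $D$ that
stacks the $D_k$ has $m$ rows, none of them zero, and rank $p$. We always
assume $\|Y\|^2+2\xi>0$, which is the condition for a proper posterior.

\subsection{The Group, Sparse Group and Fused Lasso}

The penalty parameters are absorbed into the $D_k$. For a partition of the
predictors into groups $G$, the three priors of \citet{jin} have penalties
\[
\lambda\sum_G\|\beta_G\|,\qquad
\lambda_1\sum_G\|\beta_G\|+\lambda_2\sum_j|\beta_j|,\qquad
\lambda_1\sum_j|\beta_j|+\lambda_2\sum_j|\beta_{j+1}-\beta_j|.
\]
The ordinary lasso has groups of size one. Whatever the group sizes and the
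positive penalty parameters, all four priors satisfy the following condition.
\begin{itemize}
\item[(B)] Each $D_k^TD_k$ is tridiagonal, and each column of $D$ has at most
three nonzero entries.
\end{itemize}
Under (B) we have $K\le m\le3p$.

\subsection{A Common Scale Mixture Representation}

Following \citet{park} and \citet{lee}, put
$x=(\theta,\rho)=(\beta/\sigma,1/\sigma)$. Let $\nu=n+2\alpha$ and define $Q$
by $x^TQx=\|\rho Y-X\theta\|^2+2\xi\rho^2$. The posterior is the log-concave
density
\[
\pi(x)\propto\rho^{\nu-1}\exp\{-x^TQx/2-h(\theta)\},\qquad\rho>0.
\]
We identify $\R^p$ with the hyperplane $\{\rho=0\}$, and let $D_k$ act on $x$
by ignoring $\rho$. For $\delta=1/K$ define
\[
a_k(x)=(\|D_kx\|^2+\delta^2)^{1/2},\qquad
w(x)=\exp\Big\{\sum_{k=1}^Ka_k(x)-h(\theta)\Big\}\in[1,e],
\]
and let $\mu\propto\pi/w$. This smoothed law is also log-concave. It is only an
auxiliary device, and our sampler targets $\pi$ exactly.

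Given $x$, let $\omega_1,\dots,\omega_K$ be independent Inverse-Gaussian
variables with means $1/a_k$ and shape $1$. Their densities are
\begin{equation}\label{ig}
(2\pi\omega_k^3)^{-1/2}\exp\{a_k-a_k^2\omega_k/2-1/(2\omega_k)\}.
\end{equation}
We also write $\mu$ for the joint law of $(x,\omega)$ when $x\sim\mu$. Then
\begin{equation}\label{cond}
\mu(x\mid\omega)\propto\rho^{\nu-1}\exp(-x^TA_\omega x/2),\qquad
A_\omega=Q+\sum_k\omega_kD_k^TD_k .
\end{equation}
With $\delta=0$, alternating between \eqref{ig} and \eqref{cond} is exactly
2BG.

Let $H_\omega$ be the leading $p\times p$ block of $A_\omega$, and write
\[
x=\gamma+v,\qquad v=\rho\,(H_\omega^{-1}X^TY,\,1).
\]
The vector $v$ is $A_\omega$-orthogonal to $\R^p$. Completing the square shows
that, given $\omega$, the vectors $\gamma$ and $v$ are independent, with
\begin{equation}\label{split}
\gamma\sim\mathcal N_p(0,H_\omega^{-1}),\qquad
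v^TA_\omega v\sim\chi^2_\nu,\qquad
A_\omega^{-1}=\E(\gamma\gamma^T\mid\omega)+\nu^{-1}\E(vv^T\mid\omega).
\end{equation}

\section{Fast MCMC through a Sandwich Step}
\label{sec:fast}

We count operations on real numbers. An elementary function, or a draw from a
uniform, Normal, Gamma or Inverse-Gaussian distribution, counts as one
operation. Fix a failure probability $\eps\in(0,1/2]$ and set
\[
L=\log\{(K+p+\nu)/\eps\}.
\]
The letter $C$ denotes universal constants, and $\tO(t)$ denotes a quantity
bounded by $CL^Ct$. The norm of a Markov operator is taken on $L^2_0$, the
square-integrable functions with mean zero under its invariant law. A
\emph{warm start} is a random point whose density with respect to $\pi$ is at
most $3$.

\subsection{A Gibbs Sampler with State-dependent Rates}

A \emph{direction set} is a finite family of nonzero vectors
$u_0,u_1,\ldots\in\R^{p+1}$ in which $u_0$, and no other, has a nonzero last
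coordinate. Set
\[
r_i(\omega)=1+u_i^TA_\omega u_i=g_{i0}+\sum_{k\ge1}g_{ik}\omega_k,\qquad
g_{i0}=1+u_i^TQu_i,\quad g_{ik}=\|D_ku_i\|^2,
\]
and $a_0=1$. The sampler runs in continuous time, and moves from $x$ as
follows.
\begin{enumerate}
\item Wait for an exponential time with rate
$w(x)^{-1}\sum_{i\ge0}\sum_{k\ge0}g_{ik}/a_k(x)$.
\item Choose $(i,k)$ with probability proportional to $g_{ik}/a_k(x)$.
\item Draw $\omega_l$ from \eqref{ig} for each $l$ with $D_lu_i\neq0$. If
$k\ge1$, add $Z^2/a_k(x)^2$ to $\omega_k$, where $Z$ is standard Normal.
\item Redraw $x$ from \eqref{cond} restricted to the line $x+\R u_i$.
\end{enumerate}
For $i\ge1$ the last step is a univariate Normal draw. Let $R_t$ be the
transition kernel over time $t$. Put $d=\min(n,p)+1$, and define the size of a
direction by $\sz(u)=d+\nnz(u)+\nnz(Du)$, where $\nnz$ counts nonzero entries.

\begin{theorem}\label{thm:gap}
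For any direction set, $R_t$ is reversible with respect to $\pi$ and positive
semidefinite. If $\Cov_\mu(x)\preceq\Gamma\sum_iu_iu_i^T$, then
\[
\|R_t\|\le\exp\Big\{-\frac{t}{e(1+C_*\Gamma)}\Big\},
\]
where $C_*$ is the universal constant in \eqref{klseq}. Under stationarity, the
expected number of moves along $u_i$ per unit time is at most
$\E_\mu r_i(\omega)$. After initialization, each such move has expected cost
$O(\sz(u_i)\log(2K))$.
\end{theorem}

\subsection{A Constant Convergence Rate at Nearly Linear Cost}

The main result is that a good direction set always exists and can be found
cheaply. In Theorems~\ref{thm:main} and~\ref{thm:cold}, the tuning cost means
the expectation of the operation count multiplied by the indicator of the
stated success event.

\begin{theorem}\label{thm:main}
Consider model \eqref{model} under {\rm(B)}. There is a tuning procedure that
takes $O(L)$ independent warm starts and, on an event of probability at least
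$1-\eps$, returns a direction set and a time $t$ for which $R=R_t$ satisfies:
\begin{enumerate}
\item[(i)] $\|R\|\le1/2$;
\item[(ii)] one transition of $R$, started from $\pi$, has expected cost
$\tO(\nu p)$.
\end{enumerate}
The tuning cost is $\tO(\nu^2p)$. Without {\rm(B)}, the same holds with
transition cost $\tO((\nu+p)m)$ and tuning cost $\tO((\nu+p)^2m)$.
\end{theorem}

The last sentence covers overlapping groups and fusion along arbitrary graphs,
provided that $D$ has rank $p$.

\begin{remark}
By (i), every $f\in L^2(\pi)$ has lag-$j$ autocorrelation at most $2^{-j}$ and
asymptotic variance at most $3\Var_\pi f$. So $N$ transitions have effective
sample size at least $N/3$, for all such $f$ at once. From a fresh warm start,
the total variation error after $j$ transitions is at most $2^{-j}$, and the
expected cost is at most three times the stationary cost.
\end{remark}

The sandwich algorithm draws $(\beta,\sigma^2)$ given the latent scales as in
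2BG, applies $R$, and then redraws the scales as in 2BG. Let $P$ map a centered
function of the scales to its conditional expectation given $(\beta,\sigma^2)$.
The two marginal chains of 2BG have operators $P^*P$ and $PP^*$, which share
their nonzero spectrum. The sandwich chain has operator $P^*RP$. Since
$0\preceq R\preceq I/2$ on $L^2_0(\pi)$, we obtain the following.

\begin{corollary}
For $R$ as in Theorem~\ref{thm:main}, $0\preceq P^*RP\preceq\frac12P^*P$. The
sandwich chain therefore has convergence rate at most $1/2$. Whenever 2BG is
trace-class, so is the sandwich chain, and each of its ordered eigenvalues on
$L_0^2$ is at most half the corresponding eigenvalue of 2BG.
\end{corollary}

\subsection{Starting from the Prior}

Warm starts can be replaced by draws from the prior density of $\theta$, which
is proportional to $e^{-h(\theta)}$.

\begin{theorem}\label{thm:cold}
Assume {\rm(B)}. In the definition of $\tO$, replace $L$ by
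$L'=L+\log\Lambda$, where $\Lambda=2+[\tr\{X(D^TD)^{-1}X^T\}]^{1/2}$. There is
a procedure that takes $\tO(\sqrt\nu)$ independent prior draws of $\theta$ and,
on an event of probability at least $1-\eps$, returns
\begin{itemize}
\item a kernel $R$ satisfying (i) and (ii) of Theorem~\ref{thm:main}, and
\item a point that, under a suitable coupling, equals a draw from $\pi$
independent of $R$.
\end{itemize}
The tuning cost is $\tO(\nu^{5/2}p)$.
\end{theorem}

\begin{remark}
For the lasso and the group lasso, the hierarchical representation gives a
prior draw in $O(p)$ operations. With $\alpha$ bounded, $N$ effective samples
then cost $\tO(n^{5/2}p+Nnp)$ in total, starting from the data alone. For the
other two priors, the cost of the prior draws, which do not involve the data,
must be added.
\end{remark}

\section{Discussion}
\label{sec:disc}

For lasso-type priors, a tuned sampler does not need to solve a regression
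problem for each effective sample. Collinearity affects which directions should
be used, but it does not affect our bound on the work required.

The results are theoretical, and we report no experiments. The powers of $L$
have not been optimized, so 2BG may well be faster on problems of moderate
size. For very tall data, an iteration of 2BG can also cost less than $np$.
Costs are expectations in exact arithmetic, and a transition from an atypical
state can be more expensive. They grow with $\alpha$, so the case of known
$\sigma^2$ is not covered. Finally, the proofs use log-concavity throughout.
They do not apply to horseshoe priors or to hyperpriors on the penalty
parameters.

\section{Supplementary Materials: Proofs}
\label{sec:supp}

\subsection{Background}

We use the following known results.

\emph{Poincar\'e inequality.} There is a universal $C_*$ such that every
log-concave law with covariance $\Sigma$ satisfies
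\begin{equation}\label{klseq}
\Var f\le C_*\,\E(\nabla f^T\Sigma\nabla f)
\end{equation}
for smooth square-integrable $f$. This is the Kannan--Lov\'asz--Simonovits
inequality, Theorem~1.1 of \citet{bkl}. The earlier bound of \citet{klartag},
with $C\log(p+1)$ in place of $C_*$, would suffice for
Theorems~\ref{thm:main} and~\ref{thm:cold}.

\emph{Seminorms.} If $x$ has a log-concave density and $S$ is a nonzero
seminorm, then for $t>0$
\begin{equation}\label{semi}
\Pr\{S(x)>t\,\E S(x)\}\le Ce^{-t/C},\qquad
\Pr\{S(x)\le t\,\E S(x)\}\le Ct .
\end{equation}
These are due to \citet{borell} and \citet{latala}, respectively.

\emph{Matrix concentration} \citep{tropp}. Let $Z$ be a sum of independent
symmetric matrices of order $p+1$, each of norm at most $b$. If the summands
are positive semidefinite and $\E Z\succeq aI$, then
\begin{equation}\label{chernoff}
\Pr\{\lambda_{\min}(Z)\le a/2\}\le(p+1)e^{-a/(8b)} .
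\end{equation}
If they are centered and $\|\E Z^2\|\le b$, then
\begin{equation}\label{bernstein}
\Pr\{\|Z\|\ge t\}\le2(p+1)\exp\Big\{-\frac{t^2}{b(2+2t/3)}\Big\}.
\end{equation}

\emph{Inverse-Gaussian moments.} The identity
$\int_0^\infty(2\pi z^3)^{-1/2}e^{-a^2z/2-b^2/(2z)}\,dz=e^{-ab}/b$ gives
\begin{equation}\label{igm}
\E(e^{-s\omega_k}\mid x)=e^{a_k-\sqrt{a_k^2+2s}},\qquad
\E(e^{1/(4\omega_k)}\mid x)\le\sqrt2\,e^{a_k/3}.
\end{equation}

Expectations below are under $\mu$ unless another law is specified.

\subsection{Proof of Theorem \ref{thm:gap}}

\emph{The generator.} Differentiating the first formula in \eqref{igm} shows
that weighting the law of $\omega_k$ by $a_k\omega_k$ multiplies its Laplace
transform by $(1+2s/a_k^2)^{-1/2}$. This amounts to adding $Z^2/a_k^2$. So steps
1--3 produce $(i,\omega)$ at rate $w(x)^{-1}r_i(\omega)\mu(d\omega\mid x)$. The
coordinates of $\omega$ that are not drawn have no effect on step~4.

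Let $P_i$ be conditional expectation under $\mu$ given $\omega$ and the line
$x+\R u_i$. The generator is
\[
\mathcal Gf(x)=w(x)^{-1}\sum_i\E\{r_i\,(P_if-f)\mid x\}.
\]
Its jump rate is bounded, because $a_k\ge\delta$. Since $r_i$ depends only on
$\omega$,
\[
\langle g,-\mathcal Gf\rangle_\pi=\frac{\mathcal E(g,f)}{\E w},\qquad
\mathcal E(g,f)=\sum_i\E\{r_i\,(g-P_ig)(f-P_if)\}.
\]
Thus $\mathcal G$ is bounded and self-adjoint on $L^2(\pi)$, and
$R_t=e^{t\mathcal G}$ is reversible and positive semidefinite. Also
$\Var_\pi f\le(e/\E w)\Var_\mu f$. The norm bound therefore follows once we
show, for bounded $f$, that
\begin{equation}\label{goal}
\Var_\mu f\le(1+C_*\Gamma)\,\mathcal E(f,f).
\end{equation}

\emph{The smooth case.} First replace $\rho^{\nu-1}1\{\rho>0\}$ by
$e^{-\psi(\rho)}$, where $\psi$ is smooth and convex on $\R$, and assume the
covariance bound for the resulting law. The potentials of $x$, and of $x$ given
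$\omega$, are
\[
V=\psi(\rho)+x^TQx/2+\sum_{k\ge1}a_k(x),\qquad
V_\omega=\psi(\rho)+x^TA_\omega x/2 .
\]
Since $\E(\omega_k\mid x)=1/a_k$, we have $\E(\nabla V_\omega\mid x)=\nabla V$.

Write $\partial_i=u_i^T\nabla$. For $\phi\in C_c^\infty(\R^{p+1})$ put
$\phi_i=\partial_i\phi$ and
$\mathcal L\phi=\sum_i(\phi_i\,\partial_iV-\partial_i\phi_i)$. Two integrations
by parts give Bochner's identity,
\[
\E(\mathcal L\phi)^2=\sum_{i,j}\E(\partial_i\partial_j\phi)^2
+\sum_{i,j}\E(\phi_i\phi_j\,\partial_i\partial_jV).
\]
Let $u_{0\rho}$ be the last coordinate of $u_0$. As $V-\psi$ is convex and no
other direction changes $\rho$,
\begin{equation}\label{b1}
\sum_i\E(\partial_i\phi_i)^2+u_{0\rho}^2\,\E(\psi''\phi_0^2)
\le\E(\mathcal L\phi)^2 .
\end{equation}
Moreover, $\sum_i\E\phi_i^2=\Cov(\phi,\mathcal L\phi)$, and \eqref{klseq} gives
$\Var\phi\le C_*\Gamma\sum_i\E\phi_i^2$. By Cauchy--Schwarz,
\begin{equation}\label{b2}
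\sum_i\E\phi_i^2\le C_*\Gamma\,\E(\mathcal L\phi)^2 .
\end{equation}

Now set $G_i=\phi_i\,\partial_iV_\omega-\partial_i\phi_i$, so that
$\mathcal L\phi=\sum_i\E(G_i\mid x)$. Integration by parts along a line, with
$\omega$ fixed, yields
\[
P_iG_i=0,\qquad
P_i(G_i^2)=P_i\{(\partial_i\phi_i)^2+\phi_i^2\,\partial_i^2V_\omega\}.
\]
Here $\partial_i^2V_\omega=r_i-1+1\{i=0\}u_{0\rho}^2\psi''$. Division by the
rate $r_i\ge1$ removes the unbounded term $r_i-1$. By \eqref{b1} and
\eqref{b2},
\[
\sum_i\E(G_i^2/r_i)\le(1+C_*\Gamma)\,\E(\mathcal L\phi)^2 .
\]
Consequently
\[
\E(f\,\mathcal L\phi)=\sum_i\E\{(f-P_if)G_i\}
\le\big\{(1+C_*\Gamma)\,\mathcal E(f,f)\,\E(\mathcal L\phi)^2\big\}^{1/2}.
\]
This proves \eqref{goal}, because the functions $\mathcal L\phi$ are dense in
$L^2_0(\mu)$ \citep{cfm}. Indeed, a function $g\in L^2(\mu)$ orthogonal to all
of them is smooth and solves $\mathcal Lg=0$, by elliptic regularity. Then
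$\sum_i\E\{\partial_i(\chi g)\}^2=\sum_i\E\{g^2(\partial_i\chi)^2\}$ for every
smooth cutoff $\chi$. Letting $\chi\to1$ with $\sup\|\nabla\chi\|\to0$ shows
that $g$ is constant.

\emph{Approximation.} Let $e^{-\psi_j}$ be the convolution of
$\rho^{\nu-1}1\{\rho>0\}$ with the $\mathcal N(0,1/j)$ density. It is smooth,
positive and log-concave, and it is bounded by a multiple of
$(1+|\rho|)^{\nu-1}$ uniformly in $j$. The rest of the density decays
exponentially, since $Q+D^TD$ is positive definite. So the resulting laws
$\mu_j$ converge to $\mu$ in total variation and in covariance.

Take a bounded version of $P_if$ under $\mu$, equal to zero on lines that miss
$\{\rho>0\}$, and extend $f$ by zero. Conditional expectation minimizes squared
error, so the smooth case gives
\[
\Var_{\mu_j}f\le\{1+C_*\Gamma+o(1)\}\sum_i\E_{\mu_j}\{r_i(f-P_if)^2\}.
\]
The function $x\mapsto\E\{r_i(f-P_if)^2\mid x\}$ is bounded and does not depend
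on $j$. Letting $j\to\infty$ proves \eqref{goal}.

\emph{Cost.} The stationary rate of moves along $u_i$ is
$\E r_i/\E w\le\E r_i$. Write $Q=F^TF$ with $F$ having $d$ rows, using one QR
factorization if $n>p$. Store $Fu_i$, the nonzero entries of $Du_i$, and for
each $k$ an alias table for the nonzero weights $g_{ik}$. During the run,
maintain $Fx$, $Dx$, the numbers $\|D_kx\|^2$ and $\log w(x)$, and a binary
tree of partial sums of the weights $(\sum_ig_{ik})/a_k(x)$. Selecting $k$ and
then $i$, computing $u_i^TA_\omega u_i$ and $u_i^TA_\omega x$, and updating the
stored quantities take $O(\sz(u_i)\log(2K))$ operations.

For $i=0$, the new value of $\rho$ has density proportional to
$z^{\nu-1}e^{-az^2/2+bz}$ on $z>0$, for some $a>0$ and $b$. Let $z_*>0$ solve
$az_*^2-bz_*=\nu$. The density is proportional to the product of
$e^{-a(z-z_*)^2/2}$ and the Gamma density with shape $\nu$ and mean $z_*$. If
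$az_*^2\le\nu$, rejection sampling from the Gamma factor succeeds with
probability at least $e^{-1/2}$, by Jensen's inequality. Otherwise propose from
the Normal factor. With probability at least $1/3$ the proposal lies in
$[z_*,z_*(1+\nu^{-1/2})]$, where the Gamma density is at least $e^{-2}$ times
its maximum. In both cases the expected cost is $O(1)$. \qed

\subsection{The Conditional Precision Matrix}

Define $s_k=\E a_k$ and $\Ab=Q+\sum_kD_k^TD_k/s_k$. The next two lemmas compare
the random matrix $A_\omega$ with $\Ab$.

\begin{lemma}\label{lem:upper}
For $t>0$ we have $\mu(a_k>ts_k)\le Ce^{-t/C}$ and $\mu(a_k\le ts_k)\le Ct$.
Moreover,
\[
\E A_\omega\preceq CL\,\Ab,\qquad \|D_k\Ab^{-1}D_k^T\|\le CLs_k^2 .
\]
\end{lemma}

\begin{proof}
Note that $\max(\delta,\|D_kx\|)\le a_k\le\delta+\|D_kx\|$. The upper tail
follows from \eqref{semi}. So does the lower tail if $\E\|D_kx\|\ge\delta$, and
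otherwise $a_k\ge s_k/2$ always.

By \eqref{split},
$\sum_k\E(\|D_kx\|^2/a_k)=\sum_k\E(\omega_k\|D_kx\|^2)\le p+\nu$. Since
$a_k\le\delta+\|D_kx\|^2/a_k$, we get $1/K\le s_k\le p+\nu+1$. Therefore
\[
s_k\E\omega_k=\int_0^{Ks_k}\mu(s_k/a_k>t)\,dt\le1+C\log(Ks_k)\le CL,
\]
which bounds $\E A_\omega$. Finally, \eqref{split}, $\nu\ge1$ and operator
convexity of the inverse give
\[
\E xx^T\succeq\E A_\omega^{-1}\succeq(\E A_\omega)^{-1}\succeq(CL\Ab)^{-1}.
\]
Hence $\|D_k\Ab^{-1}D_k^T\|\le CL\,\E\|D_kx\|^2\le CLs_k^2$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $\kappa=\kappa(\omega)$ be the least number with
$\Ab\preceq\kappa A_\omega$. Then $\mu(\kappa>Ct^3)\le e^{-t}$ for all
$t\ge L$. In particular, $\E\kappa^2\le CL^6$.
\end{lemma}

\begin{proof}
Put $z_k=C_1t^2s_k$, with $C_1$ a large constant. By Lemma~\ref{lem:upper},
$a_k\le z_k$ for all $k$, except with probability $e^{-t}/3$. Condition on such
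an $x$. The $\omega_k$ are then independent.

If $z_k>1$, then \eqref{igm} gives
$\Pr(1/\omega_k>2z_k+20t\mid x)\le\sqrt2e^{-5t}$. So, except with probability
$e^{-t}/3$, all these indices satisfy $\omega_k\ge1/(22tz_k)$. In that case
$A_\omega\succeq Z/(22t)$, where
\[
Z=Q+\sum_{z_k>1}\frac{D_k^TD_k}{z_k}
+\sum_{z_k\le1}1\{\omega_k\ge z_k^{-2}\}\frac{D_k^TD_k}{z_k^2}.
\]
If $z_k\le1$, integrating \eqref{ig} over $[z_k^{-2},2z_k^{-2}]$ gives
$\Pr(\omega_k\ge z_k^{-2}\mid x)\ge c_0z_k$, with
$c_0=e^{-3/2}/\sqrt{16\pi}$. Thus $\E(Z\mid x)\succeq c_0\Ab/(C_1t^2)$.

After conjugation by $\Ab^{-1/2}$, each random summand of $Z$ has norm at most
$CLs_k^2/z_k^2\le C/(C_1^2t^3)$, by Lemma~\ref{lem:upper}. Split the
deterministic part into pieces that obey the same bound. By \eqref{chernoff},
$Z\succeq c_0\Ab/(2C_1t^2)$ except with probability
$(p+1)\exp(-c_0C_1t/C)$. This is at most $e^{-t}/3$ when $C_1$ is large.
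\end{proof}

Together with \eqref{split}, Lemma~\ref{lem:lower} gives
\begin{equation}\label{structure}
\E xx^T=\E\gamma\gamma^T+\E vv^T\preceq CL^3\Ab^{-1}+\E vv^T,
\qquad \E(v^T\Ab v)\le CL^3\nu .
\end{equation}
So the variation not accounted for by $\Ab^{-1}$ has total size $\tO(\nu)$,
however large $p$ is.

\subsection{Sparse Directions}

From now on let $W=\nu p$ under (B), and $W=(\nu+p)m$ otherwise. In both cases
$\sz(u)\le Cm$ for all $u$, and $\nu m\le CW$. Computing $Fu$ and $Du$, or
initializing a run of the sampler, costs $O(W)$.

\begin{lemma}\label{lem:frame}
Let $B=\sum_kD_k^TD_k/\hat s_k$ for given $\hat s_k>0$, and let $H=X^TX+B$. One
can construct vectors $f_1,f_2,\ldots\in\R^p$ with
\[
\sum_if_if_i^T\succeq H^{-1},\qquad f_i^THf_i\le2,\qquad
\sum_i\sz(f_i)=\tO(W).
\]
The expected cost is $\tO(\nu^2p)$ under {\rm(B)}, and $O(mp^2)$ otherwise.
\end{lemma}

\begin{proof}
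Without (B), take an $H$-orthonormal basis. Assume (B), so that $B$ is
tridiagonal. Replacing $X$ by the first $p$ columns of $F$, we may assume that
$X$ has $d\le2\nu$ rows.

\emph{A local basis.} Starting from $\{1,\dots,p\}$, remove a middle index $j$
from the current interval $I$ and recurse on the two remaining intervals. This
is nested dissection. For each nonempty $I$, extend $B_{II}^{-1}e_j$ by zero
and normalize it to have $B$-norm one. Call the result $y_j$; it is computed in
$O(|I|)$ operations. It is $B$-orthogonal to every vector supported on
$I\setminus\{j\}$. Disjoint intervals in the recursion are separated by a
removed index, so vectors supported on them are $B$-orthogonal too. Hence
$y_1,\dots,y_p$ is a $B$-orthonormal basis. At depth $\ell$ there are at most
$2^\ell$ vectors, each with at most $p2^{-\ell}$ nonzero entries. Let $\Phi$ be
the matrix with columns $\varphi_j=Xy_j$.

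\emph{Classes.} Say that a set $S$ \emph{covers} an index $j\notin S$ if
$\Phi_Sc=\varphi_j$ has a solution and its minimum norm solution $c_j$
satisfies $\|c_j\|\le1$. Consider any $4d+1$ columns. The diagonal entries of
the projector onto their row space sum to at most $d$, so fewer than $2d$ of
them exceed $1/2$. For any other index $j$, the projection $z$ of $e_j$ onto
the kernel has $z_j=\|z\|^2\ge1/2$. Then
$\varphi_j=-\sum_{l\ne j}(z_l/z_j)\varphi_l$, with squared coefficient norm
$(1-z_j)/z_j\le1$. So $j$ is covered by the other $4d$ indices.

Treat each depth separately. While more than $4d$ indices remain, choose a
uniform subset $S$ of size $4d$. By symmetry, the expected fraction of the
other indices left uncovered is below $1/2$. With probability at least $1/3$ it
is at most $3/4$. Redraw $S$ until this happens. Then declare $S$ and the
indices it covers to be a class $T$, and remove them. When at most $4d$ indices
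remain, they form a last class with $S=T$. Over all depths there are $O(L^2)$
classes, found at expected cost $\tO(d^2p)$.

\emph{Directions within a class.} Take the vectors $e_j-c_j$ for
$j\in T\setminus S$, together with an orthonormal basis of $\ker\Phi_S$. These
at most $|T|$ vectors lie in $\ker\Phi_T$, have squared norm at most $2$, and
have at most $4d+1$ nonzero entries. Any $z\in\ker\Phi_T$ can be written as
\[
z=\sum_{j\in T\setminus S}z_j(e_j-c_j)+z',\qquad
z'=z_S+\sum_{j\in T\setminus S}z_jc_j\in\ker\Phi_S .
\]
Each $c_j$ is orthogonal to $\ker\Phi_S$, so $z'$ is the projection of $z_S$
onto that kernel. The squared coefficients in this representation therefore sum
to at most $\|z\|^2$.

Map all these vectors to $\R^p$ by $e_j\mapsto y_j$. Their span $\mathcal V$
lies in $\ker X$, where the $H$-norm and the $B$-norm agree. Those of depth
$\ell$ have at most $2^\ell(4d+1)p2^{-\ell}$ nonzero entries in total. By (B),
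their sizes sum to $O(dpL)$ over all depths.

\emph{The complement.} Since $X\mathcal V=0$, the $H$-orthogonal and
$B$-orthogonal complements of $\mathcal V$ coincide. This complement is spanned
by the images of the rows of the matrices $\Phi_T$, which are $O(dL^2)$
vectors. Add an $H$-orthonormal basis of it, computed by Gram--Schmidt in
$\tO(d^2p)$ operations. Its total size is $\tO(dp)$.

Every $y\in\R^p$ can now be written as $\sum_ib_if_i$ with
$\sum_ib_i^2\le y^THy$. For $y=H^{-1}z$, Cauchy--Schwarz gives
$z^TH^{-1}z\le\sum_i(z^Tf_i)^2$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Call an event \emph{likely} if its complement has probability at most
$e^{-cL}$, where the constant $c$ can be made as large as we wish by increasing
the other constants. We will use $O(\nu+L)$ likely events, so all of them hold
with probability at least $1-\eps$. If a $\pi$-invariant chain begins at a warm
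start, then at any fixed time its density is at most $3$ with respect to $\pi$,
and at most $3e$ with respect to $\mu$. Probability bounds and expected costs
under $\mu$ therefore carry over, up to this factor.

\emph{Step 1: the scales.} Let $\hat s_k$ be the median of $a_k$ over
$\lceil CL\rceil$ warm starts. By Lemma~\ref{lem:upper} and Hoeffding's
inequality, it is likely that $s_k/C\le\hat s_k\le Cs_k$ for all $k$. Then
$\hat A=Q+\sum_kD_k^TD_k/\hat s_k$ satisfies
$\Ab/C\preceq\hat A\preceq C\Ab$. Apply Lemma~\ref{lem:frame}, whose matrix $H$
is the leading block of $\hat A$. Let $f_0$ be $(H^{-1}X^TY,1)$, normalized to
have $\hat A$-norm one. Under (B), Woodbury's formula computes it in $O(d^2p)$
operations. As $f_0$ is $\hat A$-orthogonal to $\R^p$,
\begin{equation}\label{frame}
\sum_{i\ge0}f_if_i^T\succeq\hat A^{-1}.
\end{equation}

\emph{Step 2: approximating $v$.} Suppose that $x$ is a warm start and $\omega$
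is drawn from \eqref{ig}. At expected cost $\tO(W)$, we compute a vector
$\tilde v$ for which it is likely that
\begin{equation}\label{approx}
(\tilde v-v)^T\Ab(\tilde v-v)\le1 .
\end{equation}
We use randomized coordinate descent \citep{leventhal}. Start at $y=x$. For
each $i\ge1$, at rate $f_i^TA_\omega f_i$, minimize $y^TA_\omega y$ along
$f_i$. The error $z=y-v$ stays in $\R^p$, and such a move reduces
$z^TH_\omega z$ by $(f_i^TH_\omega z)^2/(f_i^TH_\omega f_i)$. The expected rate
of decrease is thus
\[
\sum_{i\ge1}(f_i^TH_\omega z)^2\ge z^TH_\omega H^{-1}H_\omega z
\ge\frac{z^TH_\omega z}{C\kappa}.
\]
Initially $z=\gamma$, and $\E(\gamma^TH_\omega\gamma\mid\omega)=p$. The event
$\kappa\le CL^3$ is likely by Lemma~\ref{lem:lower}. Run for time $C'L^4$, with
$C'$ large, and let $\tilde v$ be the final $y$. Markov's inequality gives
\eqref{approx}. By Lemma~\ref{lem:upper}, $\E f_i^TA_\omega f_i\le CL$, so the
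expected cost is $\tO(W+\sum_i\sz(f_i))=\tO(W)$.

\emph{Step 3: doubling.} Let $N$ run through $1,2,4,\dots$, ending with the
first power of two that is at least $\nu$. Put $t_N=2\nu/N\ge1$. We construct
direction sets $\mathcal U_N$ such that
\begin{equation}\label{invariant}
\E xx^T\preceq\tO(1)\sum_{u\in\mathcal U_N}uu^T,\qquad
\sum_{u\in\mathcal U_N}\sz(u)\,(1+u^T\Ab u)=\tO(t_NW),
\end{equation}
with constants that do not depend on $N$. By Theorem~\ref{thm:gap} and
Lemma~\ref{lem:upper}, running such a set for time $\tO(1)$ gives a kernel of
norm at most $1/2$ and expected cost $\tO(t_NW)$. The last set has $t_N\le2$,
and so gives (i) and (ii).

By \eqref{structure} and \eqref{frame}, the set
$\mathcal U_1=\{\sqrt{t_1}f_i:i\ge0\}$ satisfies \eqref{invariant}. Now condition
on a set $\mathcal U_{N/2}$ that satisfies it, and run its sampler from a fresh
warm start. Record states $x_1,\dots,x_N$ at equal time intervals of length
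$\tO(1)$, long enough for the kernel between records to have norm at most
$\vartheta=e^{-CL^2}$. For each record, draw $\omega_j$ from \eqref{ig}, let
$v_j$ be the corresponding vector $v$, and compute $\tilde v_j$ by Step~2.
Write $\tilde v_j=b_jf_0+y_j$ with $y_j\in\R^p$. Omitting zero vectors, let
$\mathcal U_N$ consist of
\[
u_0=\Big(t_N+\frac1N\sum_jb_j^2\Big)^{1/2}f_0,\qquad
\sqrt{t_N}\,f_i\quad(i\ge1),\qquad y_j/\sqrt N\quad(1\le j\le N).
\]
The expected cost of this stage is $N\cdot\tO(t_{N/2}W)=\tO(\nu W)$. There are
$O(L)$ stages. Adding the costs of Step~1 and of the QR factorization gives the
stated tuning costs. It remains to show that \eqref{invariant} is likely for
$\mathcal U_N$.

\emph{Step 4: the cost bound in \eqref{invariant}.} Let $T=CL^3(\nu+L)$. We
have $v^T\Ab v\le\kappa\,v^TA_\omega v$. So by \eqref{split} and
Lemma~\ref{lem:lower}, the event $v^T\Ab v\le T$ is likely. By
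Cauchy--Schwarz, for large $C$,
\begin{equation}\label{trunc}
\E\big[v^T\Ab v\;1\{v^T\Ab v>T\}\big]\le1 .
\end{equation}
With \eqref{approx}, it is likely that
$b_j^2+y_j^T\hat Ay_j=\tilde v_j^T\hat A\tilde v_j\le CT$ for all $j$. The
directions $u_0$ and $y_j/\sqrt N$ then contribute at most
$Cm(N+t_N+T)=\tO(W)$ to the second sum in \eqref{invariant}. The others
contribute $\tO(t_NW)$, by Lemma~\ref{lem:frame}.

\emph{Step 5: the covariance bound in \eqref{invariant}.} Put
$z=v\,1\{v^T\Ab v\le T\}$, and define $z_j$ likewise. Let $\Sigma$ be the
expectation of $zz^T$ when $x\sim\pi$ and $\omega$ follows \eqref{ig}. For a
large constant $C_2$ define
\[
G=\Sigma+\frac{C_2LT}{N}\Ab^{-1},\qquad
\Delta=\sum_{j=1}^N\frac1NG^{-1/2}(z_jz_j^T-\Sigma)G^{-1/2}.
\]
Each summand has norm at most $b=1/(C_2L)$. If the $x_j$ were independent draws
from $\pi$, we would also have
$\|\E\Delta^2\|\le b\,\|G^{-1/2}\Sigma G^{-1/2}\|\le b$. Let
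$q=\lceil cL\rceil$, and choose $C_2$ large in terms of $c$. Integrating
\eqref{bernstein} would then give
\[
(\E\|\Delta\|^{2q})^{1/(2q)}\le C(\sqrt{qb}+qb)\le1/8,
\qquad \E\tr\Delta^{2q}\le(p+1)8^{-2q}.
\]

Next suppose that the $x_j$ come from the stationary chain. Expand
$\tr\Delta^{2q}$ into $\{N(p+1)\}^{2q}$ products of entries of the summands.
Group the factors by time and integrate out the conditionally independent
$\omega_j$. Each term becomes a product of functions bounded by one, evaluated
at no more than $2q$ distinct times. Replacing the transition operators between
these times by the projection onto constants, one at a time, changes its
expectation by at most $2q\vartheta$ in total. Since
$\log[\{8N(p+1)\}^{2q}]=O(L^2)$, a large constant in $\vartheta$ gives
$\E\tr\Delta^{2q}\le(p+2)8^{-2q}$.

For the actual chain, which has a warm start, Markov's inequality now gives
$\Pr(\|\Delta\|>1/2)\le3(p+2)4^{-2q}$. So $\|\Delta\|\le1/2$ is likely, and on
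that event
\[
\Sigma\preceq\frac2N\sum_jv_jv_j^T+\frac{C_2LT}{N}\Ab^{-1}.
\]
From $d\mu/d\pi\le e$ and \eqref{trunc} we get
$\E vv^T\preceq e\Sigma+\Ab^{-1}$. From \eqref{approx} we get
$v_jv_j^T\preceq2\tilde v_j\tilde v_j^T+2\Ab^{-1}$. Substituting into
\eqref{structure},
\[
\E xx^T\preceq\tO(t_N)\,\hat A^{-1}+\frac{4e}N\sum_j\tilde v_j\tilde v_j^T .
\]
On the other hand, \eqref{frame} and
$\tilde v_j\tilde v_j^T\preceq2b_j^2f_0f_0^T+2y_jy_j^T$ give
\[
\sum_{u\in\mathcal U_N}uu^T\succeq t_N\hat A^{-1}
+\frac1{2N}\sum_j\tilde v_j\tilde v_j^T .
\]
This proves \eqref{invariant}. The previous stage entered Steps 4 and 5 only
through $\vartheta$, so the constants do not accumulate. \qed

\subsection{Proof of Theorem \ref{thm:cold}}

For $0<b\le1$, let
\[
\pi_b(x)=Z(b)^{-1}\rho^{\nu-1}\exp\{-b\,x^TQx/2-h(\theta)\}.
\]
This is the posterior for $(\sqrt bX,\sqrt bY,b\xi)$, so
Theorem~\ref{thm:main} applies to it. Call a law \emph{almost warm} for $\pi_b$
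if it is within $e^{-cL'}$ in total variation of a law with density at most $3$
with respect to $\pi_b$. As before, $c$ can be made as large as needed.

\emph{The first temperature.} Let $b_1=e^{-CL'}$. Draw $\theta$ from its prior,
and independently draw $\chi\ge0$ with $\chi^2\sim\chi^2_\nu$. Set
$\rho=\chi/\{b_1(\|Y\|^2+2\xi)\}^{1/2}$, and call the resulting law $\pi_0$.
Then
\[
\frac{d\pi_0}{d\pi_{b_1}}=e^{-U}\,\E_{\pi_0}e^U,\qquad
U=\sqrt{b_1}\,\rho\,Y^Tz-\|z\|^2/2,\qquad z=\sqrt{b_1}X\theta .
\]
We have $\sqrt{b_1}\rho\,|Y^Tz|\le\chi\|z\|$ and
$\|z\|\le\sqrt{b_1}\Lambda h(\theta)$. By homogeneity, $h(\theta)$ has the
Gamma$(p,1)$ distribution under the prior. The density of $\chi$ is
$1$-strongly log-concave, so $\E e^{t\chi}\le e^{t\sqrt\nu+t^2/2}$ for
$t\ge0$. For large $C$ it follows that
\[
\E_{\pi_0}e^U\le(1-\sqrt{\nu b_1}\,\Lambda)^{-p}\le1.1,\qquad
\E_{\pi_0}|U|\le\sqrt{\nu b_1}\,\Lambda p+b_1\Lambda^2p^2\le e^{-cL'}/4 .
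\]
Conditioning on $|U|\le1/4$ shows that $\pi_0$ is almost warm for $\pi_{b_1}$.

\emph{Successive temperatures.} Let $y=\sqrt bFx$ with $x\sim\pi_b$. The
decomposition \eqref{split} also holds for $\delta=0$. Applied to $\pi_b$, it
gives $\E_{\pi_b}\|y\|^2\le n+\nu\le2\nu$, the two terms coming from $\gamma$
and $v$. By Pr\'ekopa's theorem, the law of $y$ is $1$-strongly log-concave on
the range of $F$. Such a law has Poincar\'e constant at most one \citep{bl}.
Writing $q=\|y\|^2/2$, we obtain
\[
b^2(\log Z)''(b)=\Var_{\pi_b}q\le2\nu .
\]
Let $\bar q=q-\E_{\pi_b}q$. Taylor's theorem for $\log Z$ gives
$\E_{\pi_b}e^{t\bar q}\le e^{4\nu t^2}$ for $|t|\le1/2$. If
$0<\zeta\le1/(C\sqrt\nu L')$, then
\[
\frac{d\pi_b}{d\pi_{b(1+\zeta)}}=e^{\zeta\bar q}\,\E_{\pi_b}e^{-\zeta\bar q}\le2
\qquad\text{on }\{\zeta\bar q\le1/4\}.
\]
Taking $t=1/(2\sqrt\nu)$ shows that this event fails with probability at most
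$e^{1-CL'/8}$. So $\pi_b$ is almost warm for $\pi_{b(1+\zeta)}$. We therefore
have a deterministic schedule $b_1<\dots<b_J=1$, with $J=O(\sqrt\nu L'^2)$, in
which each law is almost warm for the next.

\emph{The procedure.} Suppose that kernels $R^{(1)},\dots,R^{(j-1)}$ have been
tuned for the first $j-1$ temperatures. Take $O(L')$ fresh draws from $\pi_0$,
and pass each through $\lceil CL'\rceil$ transitions of every one of these
kernels in turn. Use the results as the inputs to Theorem~\ref{thm:main} for
$\pi_{b_j}$, with failure probability $\eps/(2J)$. Finally, set $R=R^{(J)}$ and
pass one more fresh draw through all $J$ kernels.

Given the kernels already tuned, the fresh trajectories are independent. After
its transitions of $R^{(j)}$, a warm start for $\pi_{b_j}$ is within
$e^{-cL'}$ of $\pi_{b_j}$, and so is almost warm for $\pi_{b_{j+1}}$. At each of
the $O(J^2L')$ handovers, couple the current point with an exact warm start.
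Couple the final point with a draw from $\pi$. With probability at least
$1-\eps$, all couplings and all tunings succeed. On that event the computation
coincides with one that uses exact warm starts throughout. Its tuning cost is
therefore
\[
\tO(J\nu^2p+J^2\nu p)=\tO(\nu^{5/2}p),
\]
and it uses $O(JL')=\tO(\sqrt\nu)$ prior draws. \qed

\end{document}
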